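\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corol}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\ind{\mathbf{1}}
\def\A{\mathcal{A}}
\def\J{\mathcal{J}}
\def\LL{\mathcal{L}}
\def\CC{\mathcal{C}}
\def\KK{\mathcal{K}}
\def\eps{\varepsilon}
\def\dd{\mathrm{d}}

\title[Implicit priority under SQF]{Implicit priority under the Shortest Queue First service policy in heavy traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study $N$ queues with independent Poisson arrivals and general job sizes of finite mean. They share a server which always works on the non-empty queue with the least workload. The load $\varrho$ tends to $1$ while the traffic mix stays fixed. We first prove that the stationary workload of a queue remains tight if and only if this queue contributes a vanishing share of the truncated second moment of the input. If all queues but one satisfy this condition, they have preemptive priority over the remaining one in the limit. We then assume that the job sizes at one queue have moments of all orders, while the overall job size tail is a multiple of $x^{-\alpha}$, $1<\alpha<2$, up to a lower power of $x$. The $p$-th moment of the workload in that queue is then of exact order $1+(1-\varrho)^{-(p-\kappa)/(\alpha-1)}$, where $\kappa$ is the positive root of
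$$
\int_0^1\frac{(1+t)^\kappa-1}{t^{\alpha}}\,\dd t=\frac{2^{\kappa+1}}{\kappa+1}+\frac1{\alpha-1}.
$$
In particular, with its jobs served in order of arrival, the mean delay in that queue stays bounded if and only if $\alpha\le 1+1/\sqrt2$, and the delay variance if and only if $\alpha\le 3/2$.
\end{abstract}

\maketitle

\section{Introduction}

We consider one server shared by $N\ge2$ queues $\sharp1,\dots,\sharp N$ with infinite buffers. Jobs enter queue $\sharp j$ according to a Poisson process of rate $\lambda_j>0$. Their sizes are distributed as a positive variable $\mathcal T_j$ with finite mean, and all arrival processes and sizes are independent. Let $U_j$ be the workload in queue $\sharp j$. The Shortest Queue First (SQF) policy operates as follows:
\begin{itemize}
\item the server works preemptively on the non-empty queue with the least workload, ties going to the lowest index;
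\item it idles only when all queues are empty.
\end{itemize}

SQF has been proposed for packet scheduling because it is expected to favor smooth flows, such as voice, over bursty data transfers, without being told which flow is which \cite{CM,GS1}. This property is known as implicit service differentiation. It matters most when the link is nearly saturated. A flow with explicit Head-of-Line (HoL) priority does not notice that the total load $\varrho$ approaches $1$, and one would like SQF to offer the same guarantee. We therefore fix the traffic mix, let $\varrho\uparrow1$, and call a queue \emph{protected} if its stationary workload remains tight.

\begin{problem}\label{prob1}
Determine which queues are protected by SQF.
\end{problem}

We solve this problem for arbitrary job size distributions with finite means. By Theorem~\ref{thm1}, queue $\sharp1$ is protected if and only if
\begin{equation}\label{crit}
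\lim_{x\to\infty}\frac{\lambda_1\E[\mathcal T_1\min(\mathcal T_1,x)]}{\sum_{j=1}^N\lambda_j\E[\mathcal T_j\min(\mathcal T_j,x)]}=0 .
\end{equation}
If all variances are finite, no flow is protected, however small its rate or its jobs. If some flow has infinite variance, every flow with finite variance is protected, even one that carries most of the load. When all queues but one are protected, the limit is exactly that of a preemptive priority system (Corollary~\ref{priority}).

A protected queue may still become the longest one on rare occasions, and it then stays large for a long time. This raises a second question.

\begin{problem}\label{prob2}
For a smooth flow competing with heavy-tailed traffic, determine the order of magnitude of the workload and delay moments as $\varrho\uparrow1$.
\end{problem}

We solve it when $\mathcal T_1$ has moments of all orders and $\sum_j\lambda_j\P(\mathcal T_j>x)=\gamma x^{-\alpha}+O(x^{-\alpha-\delta})$, with $1<\alpha<2$ and $\gamma,\delta>0$. Theorem~\ref{thm2} gives, up to constant factors,
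$$
\E U_1^p\asymp 1+(1-\varrho)^{-(p-\kappa)/(\alpha-1)},\qquad p>0 .
$$
The exponent $\kappa$ depends on $\alpha$ only, and it increases as $\alpha$ decreases. In this sense, heavier cross traffic gives better protection. The mean delay stays bounded exactly when $\alpha\le1+1/\sqrt2$, and the delay variance exactly when $\alpha\le3/2$ (Corollary~\ref{thresholds}).

To our knowledge, neither problem has been solved before. The closest studies are the following.
\begin{itemize}
\item[-] Guillemin and Simonian \cite{GS1}, whose model is our starting point, derive functional equations for two SQF queues. They solve them for exponential job sizes, in the symmetric case in \cite{GS1} and in the asymmetric case in \cite{GS2}. They obtain empty queue probabilities and tail asymptotics at fixed load.
\item[-] Atar and Cohen \cite{AC} treat $N$ queues with exponential job sizes, compared through their nominal workloads. They show that the heavy traffic limit is a Walsh Brownian motion, so that one randomly chosen queue holds nearly all the work during each excursion. They do not identify the law of that queue. In our terms, exponential job sizes fall in the case where \eqref{crit} fails for every queue.
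\item[-] Mixtures of heavy-tailed and light-tailed flows under max-weight scheduling, which favors long queues, are analyzed at fixed load in \cite{JMMT,MMT}. There, a competitor with infinite variance makes the mean delay of a light-tailed flow infinite. Under SQF, such a competitor is what makes protection possible.
\end{itemize}

We do not solve the functional equations of \cite{GS1}. We apply the generator to suitable test functions in the stationary regime, as in the drift method \cite{ES,MT}. The use of powers perturbed by lower powers is classical for near-critical processes \cite{MPW}. The vanishing drift of the total workload, and the negative drift of the work outside the longest queue, are also used in \cite{AC}. The main new tool is the function $F$ of Section~\ref{DI}, which is comparable to $U_1$ but has a negative drift even when queue $\sharp1$ is not served.

The paper is organized as follows. Section~\ref{MA} gives the basic stationary relations and Section~\ref{DI} the drift inequalities for $F$. Problem~\ref{prob1} is solved in Section~\ref{GEN} and Problem~\ref{prob2} in Section~\ref{POW}. Section~\ref{CL} concludes. Two generator computations are placed in the Appendix.

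\section{Markovian analysis}\label{MA}

\subsection{Evolution equations}

Set $\nu_j(\dd b)=\lambda_j\P(\mathcal T_j\in\dd b)$, $\nu=\sum_j\nu_j$, $\lambda=\sum_j\lambda_j$ and $\bar\nu(x)=\nu((x,\infty))$. We keep the input fixed and normalize it so that
$$
r_j=\int b\,\nu_j(\dd b),\qquad \sum_{j=1}^Nr_j=1 .
$$
We write $r=\min_jr_j>0$. The server has speed $1+\eps$ with $0<\eps\le1$, so that $\varrho=1/(1+\eps)$. After a change of time unit, this is the system with unit speed and arrival rates $\varrho\lambda_j$.

Let $\sigma(u)$ be the queue served in state $u\ne0$, and let $W_j(t)$ be the work brought to queue $\sharp j$ up to time $t$. The process $\mathbf U=(U_1,\dots,U_N)$ satisfies
$$
\dd U_j(t)=\dd W_j(t)-(1+\eps)\ind_{\{\mathbf U(t)\neq0,\ \sigma(\mathbf U(t))=j\}}\,\dd t .
$$
We use the following functions of the state:
$$
S=u_1+\dots+u_N,\qquad Z=1+S,\qquad V=S-u_1 .
$$
The total workload $S$ is that of an $M/G/1$ queue. Hence $\mathbf U$ regenerates when the system empties, the mean cycle length is $(1+\eps)/(\lambda\eps)$, and there is a unique stationary distribution \cite{Asm}. Under $\P$ and $\E$, functions of the state are evaluated at a stationary $\mathbf U$.

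The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the input and on fixed exponents, but never on $\eps$ or on the state. We write $f\asymp g$ for $cg\le f\le Cg$.

Define the truncated second moments
$$
m_j(x)=\int b\min(b,x)\,\nu_j(\dd b),\qquad m=\sum_jm_j .
$$
The function $m$ is concave and non-decreasing, with $m(0)=0$ and right derivative $k(x)=\int_{b>x}b\,\nu(\dd b)$. The ratio $m(x)/x$ is continuous and non-increasing, with limits $1$ at $0$ and $0$ at infinity.

\begin{lemma}\label{total}
\textbf{a)} For $x>0$,
$$
\P(S\le x)\le e^2\frac{\eps x}{m(x)},\qquad \E\min(1,x/S)^2\le2e^2\frac{\eps x}{m(x)} .
$$
In particular $\E Z^{-2}\le C\eps$, and $S\to\infty$ in probability as $\eps\downarrow0$.

\textbf{b)} If $\eps=m(L)/L$, then $\P(S\le x)\ge\min(x,L)/(10L)$ for all $x>0$.
\end{lemma}

\begin{proof}
The Pollaczek--Khintchin formula reads
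$$
\E e^{-S/x}=\frac{\eps}{\eps+\psi(x)},\qquad \psi(x)=x\int\big(e^{-b/x}-1+b/x\big)\nu(\dd b).
$$
Since $e^{-t}-1+t$ lies between $t\min(t,1)/e$ and $t\min(t,1)$, we have $m(x)/(ex)\le\psi(x)\le m(x)/x$.

\textbf{a)} The first bound follows from $\P(S\le x)\le e\,\E e^{-S/x}$. For the second, insert the first in $\E\min(1,x/S)^2=\int_x^\infty2x^2y^{-3}\P(S\le y)\,\dd y$ and use $m(y)\ge m(x)$.

\textbf{b)} Let $H(x)=\P(S\le x)$. From $1/2\le\E e^{-S/L}\le H(L)+(1-H(L))/e$ we get $H(L)\ge1/5$. As $S$ is a geometric sum of i.i.d.\ variables, $H$ is a multiple of a defective renewal function and is therefore subadditive. For $x\le L$, this gives $H(x)\ge H(L)/\lceil L/x\rceil\ge x/(10L)$.
\end{proof}

\subsection{Infinitesimal generator}

For a function $f$ of the state, let $\dot f(u)$ be the right derivative at $t=0$ of $f(u-(1+\eps)t\mathbf e_{\sigma(u)})$, with $\dot f(0)=0$. Let $\hat f=f(u+b\mathbf e_j)$ be the value of $f$ after the arrival of a job of size $b$ at queue $\sharp j$. The generator of $\mathbf U$ is
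\begin{equation}\label{gen}
\A f=\dot f+\sum_{j=1}^N\int(\hat f-f)\,\nu_j(\dd b).
\end{equation}
A \emph{test function} is a non-negative, locally Lipschitz function $f$ for which $\dot f$ exists everywhere and the integrals in \eqref{gen} are locally bounded. We will often use the fact that if $f\le g$ everywhere and $f(u)=g(u)$, then $\dot f(u)\le\dot g(u)$.

\begin{prop}\label{stat}
Let $f$ be a test function and let $g,h\ge0$.

\textbf{a)} If $\A f\le h-g$, then $\E g\le\E h$.

\textbf{b)} If $|\dot f|+\sum_j\int|\hat f-f|\,\dd\nu_j$ has finite stationary mean, then $\E\A f=0$.

\textbf{c)} Under the assumption of \textbf{b)}, suppose that $\A f\ge-h$, $f(0)=0$, and $f(x\mathbf e_1)\ge1$ for all $x\ge x^*$. Then $\E h\ge c\eps$, where $c$ depends only on $x^*$ and on the input.
\end{prop}

\begin{proof}
Start from the empty state and let $\zeta$ be the end of the first cycle. The expected integral of $h$ over $[0,\zeta]$ equals its stationary mean times $\E\zeta$. The increments of $f(\mathbf U(t))$ consist of the integral of $\dot f$ and of the jumps, and the jumps are compensated by the integrals in \eqref{gen}.

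For \textbf{a)}, let $\zeta_n$ be the minimum of $\zeta$ and of the first time at which $S>n$. Compensation gives
$$
\E f(\mathbf U(\zeta_n))+\E\int_0^{\zeta_n}g\,\dd t\le f(0)+\E\int_0^\zeta h\,\dd t .
$$
The first term is at least $f(0)\P(\zeta_n=\zeta)$, which tends to $f(0)$. This proves \textbf{a)}. In \textbf{b)}, compensation applies on the whole cycle, over which the increment of $f$ is zero.

For \textbf{c)}, let $\zeta^*$ be the hitting time of $\{x\mathbf e_1:x\ge x^*\}$. Choose $b_0>0$ with $\P(\mathcal T_1\ge b_0)>0$, and $n$ with $(n-1)b_0\ge x^*$. Suppose that the first $n$ jobs all join queue $\sharp1$, have sizes at least $b_0$, and arrive within time $b_0/4$ of the first one. Then $\zeta^*<\zeta$. Hence $\P(\zeta^*<\zeta)\ge c$. Compensation on $(\zeta^*,\zeta]$ gives $\E\zeta\cdot\E h\ge\P(\zeta^*<\zeta)$, and $\E\zeta\le2/(\lambda\eps)$.
\end{proof}

\section{Drift inequalities}\label{DI}

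\subsection{A Lyapunov function for one queue}

Let $\theta=4/r$ and $\Theta=\theta^{N-1}$. For $I\subset\{1,\dots,N\}$, write $u_I=\sum_{j\in I}u_j$, $r_I=\sum_{j\in I}r_j$ and $c_I=\theta^{N-|I|}$. Define
\begin{equation}\label{defF}
F(u)=\min_{I\ni1}c_I(1+u_I),\qquad \CC=\{u:F(u)=Z\}.
\end{equation}
Then
\begin{equation}\label{compF}
1+u_1\le F\le\Theta(1+u_1),\qquad F\le Z .
\end{equation}
In particular, $F>\Theta$ implies $u_1>0$. Outside $\CC$, every minimizer $I$ is a proper subset, so that $c_I\ge\theta$ and $r_I\le1-r$.

\begin{lemma}\label{lemF}
Let $I$ be a minimizer in \eqref{defF}.

\textbf{a)} We have $\dot F\le0$. If $u_1>0$, then $\dot F\le-(1+\eps)c_I$.

\textbf{b)} For an arrival at queue $\sharp j$, $F\le\hat F\le F+c_Ib\,\ind_{\{j\in I\}}$. If $j\ne1$, we also have $\hat F\le\Theta F$.
\end{lemma}

\begin{proof}
The function $F$ is non-decreasing in each coordinate. It is bounded above by the affine function $c_I(1+u_I)$, with equality at the current state. Together with \eqref{compF}, this gives \textbf{b)}, and it reduces \textbf{a)} to showing that $\sigma(u)\in I$ when $u_1>0$. In that case the SQF rule gives $u_{\sigma(u)}\le u_1\le u_I$. If $\sigma(u)\notin I$, adding $\sigma(u)$ to $I$ would multiply $c_I(1+u_I)$ by at most $2/\theta<1$, which is impossible.
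\end{proof}

Call an arrival \emph{exceptional} if it joins queue $\sharp1$ and has size $b>F$. We split
$$
\A f=\A^\circ f+\J f,\qquad \J f=\int_{b>F}\hat f\,\nu_1(\dd b).
$$
Thus $\A^\circ f$ is given by \eqref{gen} with $\hat f$ replaced by $0$ for exceptional arrivals. By Lemma~\ref{lemF}, an exceptional arrival satisfies $\hat F\le2\Theta b$, and any other arrival satisfies
\begin{equation}\label{tau}
\hat F\le\tau F,\qquad \tau=\tau(b,F)=1+\Theta\min(1,b/F).
\end{equation}

\subsection{Drift outside $\CC$}

For $n>0$, let $\mathcal G_n$ be the set of positive $C^1$ functions $G$ on $[1,\infty)$ such that $0<G'(x)\le G'(y)\le(y/x)^nG'(x)$ for $1\le x\le y$.

\begin{prop}\label{drift}
There are a function $e_n$ tending to $0$ at infinity and a constant $x_0>\Theta$, both depending only on $n$ and on the input, such that the following holds for all $G\in\mathcal G_n$.

\textbf{a)} If $u_1>0$ and $I$ is a minimizer, then $\A^\circ[G(F)]\le c_IG'(F)\,(r_I-1-\eps+e_n(F))$.

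\textbf{b)} If $u\notin\CC$ and $F\ge x_0$, then $\A^\circ[G(F)]\le-3G'(F)$. If moreover $xG'(x)\ge2G(x)$ for all $x$, then
$$
\A^\circ[G(F)Z^{-2}]\le-G'(F)Z^{-2}.
$$
\end{prop}

\begin{proof}
For a non-exceptional arrival, $G(\hat F)-G(F)\le c_Ib\,\ind_{\{j\in I\}}\tau^nG'(F)$. With Lemma~\ref{lemF}.a, this proves \textbf{a)} for $e_n(x)=\int b\,(\tau(b,x)^n-1)\,\nu(\dd b)$, which tends to $0$ by dominated convergence.

Choose $x_0>\Theta$ such that $e_n\le r/4$ on $[x_0,\infty)$. The first inequality of \textbf{b)} follows from $\theta r=4$. Arrivals decrease $Z^{-2}$, and service increases it at rate at most $4Z^{-3}$. Hence
$$
\A^\circ[G(F)Z^{-2}]\le Z^{-2}\big(\A^\circ[G(F)]+4G(F)/Z\big).
$$
Finally, $4G(F)/Z\le4G(F)/F\le2G'(F)$.
\end{proof}

The next bound is uniform in the load and needs only finite means.

\begin{prop}\label{outside}
For $x>\Theta$, we have $\P(F\ge x,\ \mathbf U\notin\CC)\le\Theta^2(1+m(x))/x$.
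\end{prop}

\begin{proof}
Let $G(y)=\int_0^y\min(z/x,1)\,\dd z$. For $d\ge0$, we have $G(y+d)-G(y)\le d\,G'(y)+d\min(1,d/x)$. If $u_1>0$, Lemma~\ref{lemF} therefore gives
$$
\A[G(F)]\le c_IG'(F)(r_I-1)+\Theta^2m(x)/x .
$$
The first term is non-positive, and it is at most $-4$ when $F\ge x$ and $u\notin\CC$. If $u_1=0$, then $F\le\Theta$, and the same bound holds with $\Theta^2/x$ as first term. We conclude by Proposition~\ref{stat}.a.
\end{proof}

\section{Implicit priority for general job sizes}\label{GEN}

We now solve Problem~\ref{prob1}. The arguments do not use the tie-breaking order, so they apply to any queue in place of queue $\sharp1$.

\begin{theorem}\label{thm1}
For arbitrary job size distributions with finite means, the following statements are equivalent:
\begin{itemize}
\item[(i)] queue $\sharp1$ is protected, that is, $\lim_{x\to\infty}\limsup_{\eps\downarrow0}\P(U_1>x)=0$;
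\item[(ii)] $\P(U_1>S/2)\to0$ as $\eps\downarrow0$;
\item[(iii)] $m_1(x)/m(x)\to0$ as $x\to\infty$.
\end{itemize}
\end{theorem}

Since $S\to\infty$ in probability, (i) implies (ii). The next two subsections prove the remaining implications.

\subsection{Sufficient condition}

\begin{proof}[Proof that (iii) implies (i)]
By \eqref{compF} and Proposition~\ref{outside}, it suffices to prove that $\P(\mathbf U\in\CC)\to0$. Note that (iii) forces $m(x)\to\infty$.

Fix $\xi\in(0,1)$. For $\eps<\xi$, choose $X$ with $m(X)/X=\eps/\xi$. Then $X\to\infty$ as $\eps\downarrow0$, and $\P(S\le X)\le e^2\xi$ by Lemma~\ref{total}. Set $\Lambda=2\Theta^2$ and
$$
f(x)=\int_0^xm\big(\Lambda\min(y,X)\big)^{1/\Lambda}\dd y,\qquad P=f(F)\,(F/Z)^2 .
$$
The function $f'$ is bounded, concave and non-decreasing, and it vanishes at $0$. Hence $f'(tx)\le tf'(x)$ and $f(tx)\le t^2f(x)\le t^2xf'(x)$ for $t\ge1$. Its right derivative satisfies
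\begin{equation}\label{fsecond}
f''(x)\,m(\Lambda x)\le f'(x)\,k(\Lambda x).
\end{equation}
The function $G(x)=x^2f(x)$ belongs to $\mathcal G_3$ and satisfies $xG'\ge2G$. Let $x_0$ be given by Proposition~\ref{drift} for $n=3$. We bound $\A^\circ P$ in three regions.

$\bullet$ If $F<x_0$, then \eqref{tau} gives $\A^\circ P\le CZ^{-2}$, with $C$ independent of $X$.

$\bullet$ If $F\ge x_0$ and $u\notin\CC$, then $\A^\circ P\le0$ by Proposition~\ref{drift}.b.

$\bullet$ Let $F\ge x_0$ and $u\in\CC$. We have $P\le f(Z)$ everywhere, with equality at $u$. As $\int b\,\dd\nu=1$, it follows that
$$
\A^\circ P\le-\eps f'(Z)+\sum_j\int\big(\hat P-f(Z)-bf'(Z)\big)\nu_j(\dd b),
$$
where $\hat P$ is read as $0$ for exceptional arrivals. For $b\le\Lambda Z$, the integrand is at most $b^2f''(Z)/2$, so these arrivals contribute at most $f''(Z)m(\Lambda Z)/2$. For $b>\Lambda Z$, either the arrival is exceptional, or $j\neq1$ and
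$$
\hat P\le f(\Theta Z)\le\Theta^2Zf'(Z)\le bf'(Z)/2 .
$$
These arrivals thus contribute at most $-f'(Z)k(\Lambda Z)/2$. By \eqref{fsecond}, $\A^\circ P\le-\eps f'(Z)$.

When $X\ge x_0$, Proposition~\ref{stat}.a and Lemma~\ref{total} now yield
\begin{equation}\label{suff}
\eps f'(X)\,\P(\mathbf U\in\CC,\ S>X)\le C\eps+\E\J P .
\end{equation}
Since $\hat F\le2\Theta b$ for exceptional arrivals, we have $\J P\le C\int_{b>1}bf'(b)\min(1,b/S)^2\nu_1(\dd b)$. Applying Lemma~\ref{total}.a for $b\le X$, we get
$$
\E\J P\le C\eps\int_{(1,X]}b^2m(b)^{1/\Lambda-1}\nu_1(\dd b)+Cf'(X)\frac{m_1(X)}X .
$$
By (iii) and the choice of $X$, the last term is $o(\eps f'(X))$. To bound the integral, define $y_n$ by $m(y_n)=2^nm(1)$ for $n\ge0$. The interval $(y_n,y_{n+1}]$ contributes at most $m(y_n)^{1/\Lambda-1}m_1(y_{n+1})$, which is $o(2^{n/\Lambda})$ by (iii). Summing over those $n$ for which $y_n<X$ shows that the integral is $o(m(X)^{1/\Lambda})=o(f'(X))$.

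As $f'(X)\to\infty$, inequality \eqref{suff} gives $\P(\mathbf U\in\CC,\ S>X)\to0$. Hence $\limsup_{\eps\downarrow0}\P(\mathbf U\in\CC)\le e^2\xi$, and $\xi$ is arbitrary.
\end{proof}

\subsection{Necessary condition}

Let $\ell(x)=\int b\min(1,b/x)^2\nu(\dd b)$. This function is continuous and non-increasing, and
\begin{equation}\label{ell}
\ell(3x)\ge\ell(x)/9,\qquad \ell(x)\le m(x)/x,\qquad \int_0^x\ell(y)\,\dd y\le2m(x).
\end{equation}
Define $Y=S-8V^3/S^2$, with $Y(0)=0$. The function $Y$ is Lipschitz, $Y\le S$, and $Y>0$ if and only if $u_1>S/2$.

\begin{lemma}\label{lemY}
If $Y>0$, then $\A Y\ge-\eps-C_1\ell(S)$, where $C_1=96/r_1$.
\end{lemma}

\begin{proof}
Let $t=V/S$ and $g(t)=3t^2-2t^3$, so that $g(t)\ge t^2$. If $V>0$, queue $\sharp1$ is not served, and service decreases $V^3/S^2$ at rate $(1+\eps)g(t)$. This also holds if $V=0$, since the rate is then zero.

Arrivals at queue $\sharp1$ do not increase $V^3/S^2$. Any other arrival increases it by $\int_0^bg(t_y)\,\dd y$, where $t_y=(V+y)/(S+y)$. We have $0\le t_y-t\le d$ with $d=\min(1,b/S)$, and therefore
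$$
g(t_y)-g(t)\le3(t_y^2-t^2)\le6td+3d^2\le r_1t^2+12d^2/r_1 .
$$
Integrating against $\nu-\nu_1$, we obtain
$$
\A[V^3/S^2]\le-r_1g(t)+r_1t^2+12\ell(S)/r_1\le12\ell(S)/r_1 .
$$
The lemma follows because $\A S=-\eps$.
\end{proof}

\begin{prop}\label{nec}
For each $\xi>0$ there is $c_\xi>0$ with the following property. If $m_1(L)\ge\xi m(L)$ and $\eps=m(L)/L$, then $\P(U_1>S/2)\ge c_\xi$.
\end{prop}

\begin{proof}
Let $b_*$ be a median of the measure $b\min(b,L)\nu_1(\dd b)$. Both $(0,b_*]$ and $[b_*,\infty)$ then carry mass at least $m_1(L)/2$. Let $f$ be the continuous function which vanishes on $(-\infty,b_*/2]$ and satisfies
$$
f'(y)=\exp\Big(\chi\int_0^{\min(y,3L)}\ell(z)\,\dd z\Big)\quad\text{for }y>b_*/2,\qquad \chi=\frac{36(C_1+1)}{m_1(L)} .
$$
The function $f$ is convex. By \eqref{ell}, $1\le f'(y)\le\exp(216(C_1+1)/\xi)$ for $y>b_*/2$. We claim that, for a constant $C_\xi$ independent of $L$,
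\begin{equation}\label{claim}
\A[f(Y)]\ge\frac13\int_{b\ge\max(b_*,4S)}b\,\nu_1(\dd b)-C_\xi\,\eps\,\ind_{\{Y>0\}} .
\end{equation}

$\bullet$ If $Y\le b_*/2$, then $f(Y)=0$ and all terms in \eqref{gen} are non-negative. An arrival at queue $\sharp1$ with $b\ge\max(b_*,4S)$ gives $\hat Y\ge b-8S^3/b^2\ge7b/8$. Hence $f(\hat Y)\ge3b/8$, and \eqref{claim} holds.

In the two remaining cases, the integral in \eqref{claim} is at most $\ell(S)$. It then suffices to show that $\A[f(Y)]\ge\ell(S)-C_\xi\eps$. We write
\begin{equation}\label{convex}
\A[f(Y)]=f'(Y)\,\A Y+\sum_j\int\big(f(\hat Y)-f(Y)-(\hat Y-Y)f'(Y)\big)\nu_j(\dd b),
\end{equation}
where every integrand is non-negative.

$\bullet$ If $Y>b_*/2$ and $Y>L$, then $\ell(S)\le m(L)/L=\eps$. The required bound follows from Lemma~\ref{lemY}.

$\bullet$ If $b_*/2<Y\le L$, then $[Y,Y+b_*]\subset[Y,3Y)$, and $f''\ge\chi\ell(S)f'(Y)/9$ on this interval. An arrival at queue $\sharp1$ satisfies $\hat Y\ge Y+b$. Those with $b\le b_*$ therefore contribute to the sum in \eqref{convex} at least
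$$
\frac{\chi\,\ell(S)f'(Y)}{18}\int_{b\le b_*}b^2\nu_1(\dd b)\ge(C_1+1)\,\ell(S)f'(Y).
$$
By Lemma~\ref{lemY}, $\A[f(Y)]\ge f'(Y)(\ell(S)-\eps)\ge\ell(S)-C_\xi\eps$.

This proves \eqref{claim}. As $f(Y)$ is Lipschitz, Proposition~\ref{stat}.b applies. With Lemma~\ref{total}.b, it gives
$$
C_\xi\,\eps\,\P(U_1>S/2)\ge\frac13\int_{b\ge b_*}b\,\P(S\le b/4)\,\nu_1(\dd b)\ge\frac{m_1(L)}{240L}\ge\frac{\xi\eps}{240},
$$
which is the claimed bound.
\end{proof}

If (iii) fails, there are $\xi>0$ and $L_n\to\infty$ with $m_1(L_n)\ge\xi m(L_n)$. By Proposition~\ref{nec}, (ii) fails along $\eps_n=m(L_n)/L_n\to0$. This completes the proof of Theorem~\ref{thm1}.

\subsection{Limit distribution}

Call \emph{reduced system} the SQF system with unit speed and arrival rates $\lambda_1,\dots,\lambda_{N-1}$, from which queue $\sharp N$ has been removed. Its load is $1-r_N<1$. For $N=2$, it is the $M/G/1$ queue that flow $\sharp1$ would see with HoL priority.

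\begin{corol}\label{priority}
If $m_N(x)/m(x)\to1$, then as $\eps\downarrow0$ the law of $(U_1,\dots,U_{N-1})$ converges in total variation to the stationary law of the reduced system.
\end{corol}

\begin{proof}
Run the full system at unit speed. Obtain its arrivals at queues $\sharp1,\dots,\sharp(N-1)$ by keeping each arrival of the reduced system with probability $\varrho$. Start both systems from their stationary laws, and let $W(t)$ be the work entering the reduced system during $[0,t]$. Consider the event that no arrival is discarded during $[0,t]$, that the first $N-1$ queues initially hold total work at most $x$ in both systems, that $x+W(t)<t$, and that $U_N(0)>2t$.

On this event, queue $\sharp N$ is strictly the longest throughout $[0,t]$, so it does not affect the other queues. These follow the same rule with the same input in both systems. The copy with the larger initial total workload empties before time $t$, and the other copy is then empty too. The two copies therefore coincide at time $t$.

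Now let $\eps\downarrow0$, then $t\to\infty$, then $x\to\infty$. The probability of the event tends to $1$ by Theorem~\ref{thm1}, Lemma~\ref{total}.a and the law of large numbers.
\end{proof}

\section{The SQF queue with power-law cross traffic}\label{POW}

We turn to Problem~\ref{prob2}. From now on, we assume that
\begin{itemize}
\item[\textbf{A.1}] $\mathcal T_1$ has finite moments of all orders;
\item[\textbf{A.2}] $\bar\nu(x)=\gamma x^{-\alpha}+O(x^{-\alpha-\delta})$ as $x\to\infty$, with $1<\alpha<2$ and $\gamma,\delta>0$.
\end{itemize}
No condition is placed on how the tail is shared among queues $\sharp2,\dots,\sharp N$. We set $\beta=\alpha-1$ and $a=\beta/2$. Decreasing $\delta$ if necessary, we assume that $\delta\le a/2$ and $\delta<2-\alpha$.

\subsection{The critical exponent}

Define
$$
\LL f(x)=-(1+\eps)f'(x)+\int_{(0,x]}f(x+b)\,\nu(\dd b)-\lambda f(x).
$$
This is the generator of the total workload, killed at the first arrival that more than doubles it.

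\begin{remark}
The following heuristic explains the role of $\LL$; it is not used in the proofs. When queue $\sharp1$ holds nearly all the work $x$, a competing job smaller than $x$ is served first and leaves queue $\sharp1$ the longest. A job larger than $x$ makes another queue the longest, and queue $\sharp1$ is then drained. A long stay of queue $\sharp1$ at the lowest priority thus requires the workload to avoid doubling jumps. The function $\Psi$ below is, up to a constant factor, the exponent in the Lamperti representation of a stable process killed at such a jump. Computations of this kind for other killing rules can be found in \cite{CC}.
\end{remark}

For $q\ge0$, let
\begin{equation}\label{Psi}
\Psi(q)=q\int_0^1\frac{(1+t)^{q-1}-1}{t^\alpha}\,\dd t-2^q-\frac q{\alpha-1}.
\end{equation}

\begin{lemma}\label{lemPsi}
\textbf{a)} The function $\Psi$ has a unique zero $s$, and $s>1$. It is negative on $[0,s)$ and positive on $(s,\infty)$.

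\textbf{b)} The exponent $\kappa=s-1$ is strictly decreasing in $\alpha$. It equals $1$ for $\alpha=1+1/\sqrt2$ and $2$ for $\alpha=3/2$.

\textbf{c)} For fixed $q>0$, uniformly in $x\ge1$ and $\eps$,
\begin{equation}\label{Lpower}
\LL[x^q]=-\eps qx^{q-1}+\gamma\Psi(q)x^{q-\alpha}+O(x^{q-\alpha-\delta}).
\end{equation}
\end{lemma}

\begin{proof}
\textbf{a)} An integration by parts gives
$$
\Psi(q)=\alpha\int_0^1\frac{(1+t)^q-1-qt}{t^{1+\alpha}}\,\dd t-1-\frac{q\alpha}{\alpha-1}.
$$
Hence $\Psi$ is strictly convex, is negative at $0$ and at $1$, and tends to $+\infty$.

\textbf{b)} For fixed $q>1$, expression \eqref{Psi} is strictly increasing in $\alpha$, so $s$ is strictly decreasing. Moreover
$$
\Psi(2)=\frac{2(2\alpha^2-4\alpha+1)}{(2-\alpha)(\alpha-1)},\qquad \Psi(3)=\frac6{2-\alpha}+\frac3{3-\alpha}-8-\frac3{\alpha-1}.
$$
These vanish at $\alpha=1+1/\sqrt2$ and at $\alpha=3/2$, respectively.

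\textbf{c)} Integrating by parts and using $\int_0^\infty\bar\nu(b)\,\dd b=1$, we have
$$
\LL f(x)=-\eps f'(x)+\int_0^x\big(f'(x+b)-f'(x)\big)\bar\nu(b)\,\dd b-f(2x)\bar\nu(x)-f'(x)\int_x^\infty\bar\nu(b)\,\dd b .
$$
The bound $|\bar\nu(b)-\gamma b^{-\alpha}|\le Cb^{-\alpha-\delta}$ holds for all $b>0$. Since $\alpha+\delta<2$, substituting $f(x)=x^q$ and $b=tx$ gives \eqref{Lpower}.
\end{proof}

\subsection{Preliminary results}

To compare $\A$ with $\LL$, we need a smoothed version of the event that a given queue holds more than half of the work. For $K\ge1$, let
$$
\varphi(y)=\Big(\frac K{K+\max(y,0)}\Big)^a,\qquad R(b)=\sup_{y>0}\frac{\varphi(y-b)-\varphi(y)}{|\varphi'(y)|}.
$$

\begin{lemma}\label{lemphi}
We have $R(b)\ge b$. For $K$ large enough and every $j$,
\begin{equation}\label{R}
\sum_{i\ne j}\int R(b)\,\nu_i(\dd b)\le1-3r/4 .
\end{equation}
\end{lemma}

\begin{proof}
The ratio defining $R(b)$ tends to $b$ as $y\to\infty$. Put $z=K+y$. If $b\le z/2$, the ratio is at most $b(1-b/z)^{-1-a}\le4b$. If $b>z/2$, it is at most $z^{1+a}/a\le(2b)^{1+a}/a$. Thus $R(b)\to b$ as $K\to\infty$, and $R(b)\le4b+(2b)^{1+a}/a$. This bound is $\nu$-integrable because $1+a<\alpha$. The left-hand side of \eqref{R} therefore tends to $1-r_j\le1-r$.
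\end{proof}

We fix such a $K$. For the upper bound, define
$$
D=\max_{j\ne1}(2u_j-S),\qquad \KK=\CC\cap\{D\le0\},\qquad \Phi_q=F^{q+2}Z^{-2}\varphi(D).
$$
We have $\Phi_q\le F^q$ everywhere and $\Phi_q=Z^q$ on $\KK$.

\begin{prop}\label{upper}
For each $q>0$, at every state,
\begin{equation}\label{APhi}
\A\Phi_q\le\big(-\eps qZ^{q-1}+\gamma\Psi(q)Z^{q-\alpha}+CZ^{q-\alpha-\delta}\big)\ind_\KK-c\,\Phi_{q-1}\ind_{\KK^c}+CZ^{-2}.
\end{equation}
For each $q>1$, at every state,
\begin{equation}\label{AF}
\A[F^q]\le-F^{q-1}\ind_{\CC^c}+CF^{q-\alpha}+C .
\end{equation}
\end{prop}

For the lower bound, set $\Delta=u_1-V$ and $v=2V/S$, so that $\Delta=(1-v)S$. Define
$$
\omega=1-\varphi(\Delta)v^2\quad\text{if }\Delta>0,\qquad \omega=0\quad\text{otherwise}.
$$
The function $\omega$ takes values in $[0,1]$, is locally Lipschitz away from the origin, and equals $1$ at $x\mathbf e_1$ for $x>0$.

\begin{prop}\label{lower}
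For each $C_0$ there are $C$ and $x_2$, independent of $\eps$, with the following property. Consider a state with $\Delta>0$ and $S\ge x_2$. Let $f$ be a $C^1$ function, positive on $[S,\infty)$, with $f(S+b)\le(1+C_0b/S)f(S)$ for $0\le b\le S$. Then
$$
\A[f(S)\omega]\ge\omega\,\big(\LL f(S)-Cf(S)S^{-\alpha-\delta}\big).
$$
\end{prop}

These two propositions are proved in Appendices~\ref{AppA} and~\ref{AppB}.

\subsection{Large queue asymptotics}

\begin{theorem}\label{thm2}
Assume \textbf{A.1}--\textbf{A.2}, and let $\kappa>0$ be the root of $\Psi(\kappa+1)=0$. For each $p>0$, uniformly in $0<\eps\le1$,
\begin{equation}\label{moments}
\E U_1^p\asymp1+\eps^{-(p-\kappa)/(\alpha-1)} .
\end{equation}
Moreover, for $x\ge1$,
\begin{equation}\label{tail}
\sup_{0<\eps\le1}\P(U_1>x)\asymp x^{-\kappa}.
\end{equation}
\end{theorem}

\begin{proof}
Put $L=\eps^{-1/\beta}$, $\eta=\delta/2$ and $M_p=\E[Z^p\ind_\KK]$.

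\emph{Step 1: all moments are finite.} Fix $\eps$ and $q>1$. By Proposition~\ref{drift}.a, $\A^\circ[F^q]\le-\eps qF^{q-1}/2$ when $F$ exceeds a level that depends on $\eps$. Below that level, $\A^\circ[F^q]$ is bounded above by \eqref{tau}. By \textbf{A.1}, $\J[F^q]$ is bounded. Proposition~\ref{stat}.a gives $\E F^{q-1}<\infty$.

\emph{Step 2: upper bound on $\KK$.} Add the inequalities \eqref{APhi} for $q=s$ and $q=s-\eta$. We have $\Psi(s)=0$ and $\Psi(s-\eta)<0$. For large $Z$, the term $\gamma\Psi(s-\eta)Z^{s-\eta-\alpha}$ dominates the error terms, which are $O(Z^{s-\alpha-\delta})$. Hence
$$
\A[\Phi_s+\Phi_{s-\eta}]\le-\eps sZ^\kappa\ind_\KK+CZ^{-2}.
$$
Since $\E Z^{-2}\le C\eps$, Proposition~\ref{stat}.a gives $M_\kappa\le C$.

In the same way, \eqref{APhi} with $q=p+1$ gives $\eps M_p\le CM_{p-\beta}+C\eps$. By induction, $M_{\kappa+n\beta}\le CL^{n\beta}$ for each integer $n\ge0$. By H\"older's inequality, $M_p\le CL^{p-\kappa}$ for all $p\ge\kappa$. For $p\le\kappa$, we have $M_p\le M_\kappa\le C$.

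\emph{Step 3: upper bound outside $\KK$.} Inequality \eqref{AF} with $q=p+1$ gives
$$
\E[F^p\ind_{\CC^c}]\le C\,\E F^{p-\beta}+C .
$$
On $\CC\setminus\KK$ we have $F=Z$ and $\varphi(D)\ge Z^{-a}$, so that $\Phi_{p+a}\ge F^p$. Inequality \eqref{APhi} with $q=p+1+a$ thus gives
$$
\E[F^p\ind_{\CC\setminus\KK}]\le C\,\E F^{p-a}+C .
$$
Adding these bounds, we obtain
$$
\E F^p\le M_p+C\,\E F^{p-a}+C\le M_p+\tfrac12\E F^p+C .
$$
By Step 1, $\E F^p\le2M_p+C$. This proves the upper bound in \eqref{moments}. Markov's inequality with $p=\kappa$ gives the upper bound in \eqref{tail}.

\emph{Step 4: lower bound for one moment.} Let
$$
f(x)=x^s-x^{s-\eta}+\mu\eps x^{s+\beta},\qquad \mu=\frac{2s}{\gamma\Psi(s+\beta)}>0 .
$$
For $S\ge2^{1/\eta}$, this function satisfies the assumptions of Proposition~\ref{lower} with a constant $C_0$ independent of $\eps$. By \eqref{Lpower},
\begin{align*}
\LL f(x)-Cf(x)x^{-\alpha-\delta}\ge{}&\gamma|\Psi(s-\eta)|x^{s-\eta-\alpha}-Cx^{s-\alpha-\delta}\\
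&+\eps x^{\kappa}(s-Cx^{-\delta})-C\eps^2x^{\kappa+\beta}.
\end{align*}
There is therefore $x_3$, independent of $\eps$, such that
\begin{equation}\label{sub}
\A[f(S)\omega]\ge-C\eps^2u_1^{\kappa+\beta}\qquad\text{when }\Delta>0\text{ and }S\ge x_3 .
\end{equation}
Here we used that $S<2u_1$ when $\Delta>0$.

Let $f_0$ be the supremum of $|f(x)|$ over $x\le x_3$ and $\eps\le1$, and set $\Xi=\max(f(S)\omega-f_0,0)$. Where $\Xi>0$, the conditions of \eqref{sub} hold and $\A\Xi\ge\A[f(S)\omega]$. Where $\Xi=0$, we have $\A\Xi\ge0$. Thus $\A\Xi\ge-C\eps^2u_1^{\kappa+\beta}$ everywhere.

Both $\Xi$ and $|\dot\Xi|$ are bounded by a polynomial in $u_1$. The integrability condition of Proposition~\ref{stat}.b therefore holds, by Step 1 and \textbf{A.1}. Also $\Xi(0)=0$, and $\Xi(x\mathbf e_1)\to\infty$ uniformly in $\eps$. Proposition~\ref{stat}.c gives
\begin{equation}\label{onemoment}
\E U_1^{\kappa+\beta}\ge c/\eps=cL^\beta .
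\end{equation}

\emph{Step 5: conclusion.} For $y>0$, the upper bound already proved gives
$$
\E\big[U_1^{\kappa+\beta}\ind_{\{U_1\le yL\}}\big]\le(yL)^\beta\,\E U_1^\kappa\le Cy^\beta L^\beta .
$$
Fix $y\le1$ so small that this is at most half the right-hand side of \eqref{onemoment}. By the Cauchy--Schwarz inequality,
$$
cL^{2\beta}\le\P(U_1>yL)\,\E U_1^{2\kappa+2\beta}\le C\,\P(U_1>yL)\,L^{\kappa+2\beta}.
$$
Hence, for all $0<\eps\le1$,
\begin{equation}\label{starve}
\P(U_1>yL)\ge cL^{-\kappa}.
\end{equation}
Choosing $\eps$ so that $yL=x$ proves the lower bound in \eqref{tail}. Inequality \eqref{starve} also gives $\E U_1^p\ge cL^{p-\kappa}$. Finally, $\E U_1^p\ge c$, because $U_1$ dominates the workload of flow $\sharp1$ served alone at speed $2$.
\end{proof}

\subsection{Delay and comparison with the HoL policy}

Assume that the jobs of queue $\sharp1$ are served in their order of arrival, and let $T_1$ be their stationary sojourn time.

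\begin{corol}\label{thresholds}
Assume \textbf{A.1}--\textbf{A.2} and let $\eps\downarrow0$.

\textbf{a)} For $p\ge1$, we have $\E T_1^p\asymp1+\eps^{-(p-\kappa)/(\alpha-1)}$.

\textbf{b)} The means of $U_1$ and $T_1$ stay bounded if and only if $\alpha\le1+1/\sqrt2$. Their variances stay bounded if and only if $\alpha\le3/2$.

\textbf{c)} For $N=2$, $\E U_1$ converges to the HoL value $\lambda_1\E\mathcal T_1^2/(2(1-r_1))$ if and only if $\alpha<1+1/\sqrt2$.
\end{corol}

\begin{proof}
\textbf{a)} A job stays at least for the time needed to serve, at speed $2$, the work that it finds in its queue. As Poisson arrivals see time averages, $\E T_1^p\ge2^{-p}\E U_1^p$.

Conversely, consider the stationary system at time $0$. Let $t_0$ be the age of the oldest job in queue $\sharp1$, with $t_0=0$ if the queue is empty. Let $w(t)$ be the work brought to queue $\sharp1$ during $(-t,0]$, and $n(t)$ the number of its arrivals during $[-t,0]$. The variables
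$$
X_1=\sup_{t\ge0}\big(r_1t/2-w(t)\big),\qquad X_2=\sup_{t\ge0}\big(n(t)-2\lambda_1t\big)
$$
do not depend on $\eps$, and they have exponential tails by Lundberg's inequality. Jobs younger than $t_0$ have received no service, so $U_1\ge w(t_0)$ and $t_0\le2(U_1+X_1)/r_1$. By Campbell's formula, $\lambda_1\E T_1^p/p$ is the mean sum of the $(p-1)$-th powers of the ages of the jobs in queue $\sharp1$. This sum is at most
$$
(2\lambda_1t_0+X_2)\,t_0^{p-1}\le C(U_1+X_1+X_2)^p .
$$
Hence $\E T_1^p\le C(1+\E U_1^p)$, and Theorem~\ref{thm2} applies.

\textbf{b)} The means are bounded if and only if $\kappa\ge1$, and the second moments if and only if $\kappa\ge2$. When $\kappa<2$, the second moments are of order $L^{2-\kappa}$, where $L=\eps^{-1/\beta}$. The squared means are $O(1+L^{2-2\kappa})$, which is of smaller order, so the variances diverge. We conclude by Lemma~\ref{lemPsi}.b.

\textbf{c)} By Corollary~\ref{priority}, $U_1$ converges in total variation to the HoL workload. If $\kappa>1$, the bound $\E U_1^\kappa\le C$ gives uniform integrability, so the means converge. If $\kappa\le1$, then \eqref{starve} gives $\E[U_1\ind_{\{U_1>yL\}}]\ge c$ with $L\to\infty$. In that case $\liminf\E U_1$ exceeds the HoL value by at least $c$.
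\end{proof}

\section{Conclusion}\label{CL}

For Poisson arrivals and job sizes with finite means, we have characterized the flows that SQF protects in heavy traffic. The criterion does not depend on their rates. It compares truncated second moments, and it can hold only if some competing flow has infinite variance.

Under \textbf{A.1}--\textbf{A.2}, the quality of this protection is governed by one exponent $\kappa$. With two queues, SQF gives the smooth flow the same limit distribution as HoL priority for every $\alpha\in(1,2)$. It gives the same limit mean workload only for $\alpha<1+1/\sqrt2$.

Several questions remain. Theorem~\ref{thm2} determines orders of magnitude but not leading constants. When several queues are unprotected, we have not computed the limit probability that each of them is the longest. Finally, periodic sources, which are the natural model for constant bit rate flows, are not covered by our proofs.

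\appendix

\section{Proof of Proposition~\ref{upper}}\label{AppA}

We first record two bounds that follow from \textbf{A.2} and $\delta\le a/2\le1/2$. For large $x$ and $0\le t\le1/2$,
\begin{equation}\label{window}
\nu\big(((1-t)x-\sqrt x,\ x+\sqrt x\,]\big)\le C(t+x^{-\delta})x^{-\alpha},\qquad \varphi(\sqrt x)\le Cx^{-\delta}.
\end{equation}

By \textbf{A.1}, $\J\Phi_q\le Z^{-2}\int(2\Theta b)^{q+2}\nu_1(\dd b)\le CZ^{-2}$. It therefore suffices to prove \eqref{APhi} for $\A^\circ$.

Let $x_1>\Theta$ be a large constant, independent of $\eps$. If $F<x_1$, then $\A^\circ\Phi_q\le CZ^{-2}$, by \eqref{tau} and because $\varphi(D)$ is Lipschitz. All terms on the right-hand side of \eqref{APhi} are then $O(Z^{-2})$, so \eqref{APhi} holds once its last constant is large enough.

Assume now that $F\ge x_1$, so that $u_1>0$. Write $P=F^{q+2}Z^{-2}$ and read $\hat P$ as $0$ for exceptional arrivals. Then
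\begin{equation}\label{product}
\A^\circ\Phi_q=\varphi(D)\A^\circ P+\mathcal E,\qquad \mathcal E=P\,\dot\phi+\sum_i\int\hat P\,(\hat\phi-\phi)\,\nu_i(\dd b),
\end{equation}
where $\phi=\varphi(D)$. If $D\le0$, then $\phi$ takes its maximal value $1$, and $\mathcal E\le0$.

If $D>0$, one queue $j\ne1$ holds more than half of the work. It is not served, because queue $\sharp1$ is shorter and non-empty. Hence $\dot D=1+\eps$. Arrivals at queue $\sharp j$ increase $D$, and the other arrivals satisfy $\hat D\ge D-b$. Since $\hat P\le\tau^{q+2}P$, we get
$$
\mathcal E\le P\,|\varphi'(D)|\Big(-1+\sum_{i\ne j}\int\tau(b,F)^{q+2}R(b)\,\nu_i(\dd b)\Big).
$$
By \eqref{R} and dominated convergence, the bracket is at most $-r/2$ when $x_1$ is large. Moreover $|\varphi'(D)|=a\varphi(D)/(K+D)\ge c\,\varphi(D)/Z$. Thus, in all cases,
\begin{equation}\label{E}
\mathcal E\le-c\,\Phi_qZ^{-1}\ind_{\{D>0\}} .
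\end{equation}
We now distinguish three regions.

$\bullet$ Outside $\CC$, apply Proposition~\ref{drift}.b to $G(x)=x^{q+2}$. With \eqref{product} and \eqref{E}, it gives $\A^\circ\Phi_q\le-(q+2)\Phi_{q-1}$.

$\bullet$ On $\CC$, let $Q$ denote either $P$ or $F^q$. We have $Q\le Z^q$ everywhere, with equality at the current state. An arrival with $b>Z$ is either exceptional or satisfies $\hat Q\le(\Theta Z)^q$. By \eqref{Lpower},
\begin{equation}\label{crude}
\A^\circ Q\le\LL[x^q](Z)+(\Theta Z)^q\bar\nu(Z)\le CZ^{q-\alpha}.
\end{equation}
On $\CC\setminus\KK$, we deduce that $\A^\circ\Phi_q\le\Phi_q\,(CZ^{-\alpha}-cZ^{-1})$. Since $\alpha>1$ and $F=Z$, this is at most $-c\,\Phi_{q-1}$ when $x_1$ is large.

$\bullet$ On $\KK$, we use that $\Phi_q\le Z^q$ everywhere, with equality at the current state. A non-exceptional arrival with $b>Z$ joins a queue $j\ne1$. It gives $\hat D\ge b-Z$, and hence $\hat\Phi_q\le(\Theta Z)^q\varphi(b-Z)$. Therefore
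$$
\A^\circ\Phi_q\le\LL[x^q](Z)+(\Theta Z)^q\int_{b>Z}\varphi(b-Z)\,\nu(\dd b).
$$
Splitting the integral at $Z+\sqrt Z$ and using \eqref{window}, we see that it is at most $CZ^{-\alpha-\delta}$. With \eqref{Lpower}, this completes the proof of \eqref{APhi}.

It remains to prove \eqref{AF}. The term $\J[F^q]$ is bounded by \textbf{A.1}, and $\A^\circ[F^q]$ is bounded above on $\{F<x_1\}$. For $F\ge x_1$, we use Proposition~\ref{drift}.b outside $\CC$ and \eqref{crude} on $\CC$. \qed

\section{Proof of Proposition~\ref{lower}}\label{AppB}

Let $w=1-\omega$ and
$$
\Gamma=|\varphi'(\Delta)|\,v^2+\frac{2\varphi(\Delta)v(2-v)}S .
$$
If $V>0$, queue $\sharp1$ is not served. Then $\dot\Delta=1+\eps$ and $\dot v=-(1+\eps)(2-v)/S$, so that $\dot w=-(1+\eps)\Gamma$. This identity also holds if $V=0$, since both sides vanish.

Arrivals at queue $\sharp1$ do not increase $w$. For an arrival at another queue,
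$$
w\le\hat w\le\varphi(\Delta-b)\min(1,\hat v)^2,\qquad \hat v=v+\frac{(2-v)b}{S+b}.
$$
In \eqref{gen}, we drop the non-negative terms $f(S+b)\hat\omega$ with $b>S$. This gives
$$
\A[f(S)\omega]\ge\omega\,\LL f(S)+f(S)(\Gamma-\Sigma),
$$
where
$$
\Sigma=\sum_{j\ne1}\int_{(0,S]}\Big(1+\frac{C_0b}S\Big)(\hat w-w)\,\nu_j(\dd b).
$$
It suffices to show that $\Sigma\le\Gamma+C\omega S^{-\alpha-\delta}$ for large $S$.

$\bullet$ Assume first that $v\ge1/2$. Then $\hat v\le v(1+3b/S)$ and $\hat v-v\le(2-v)b/S$. Using $b\le R(b)$, we get
\begin{align*}
\hat w-w&\le\big(\varphi(\Delta-b)-\varphi(\Delta)\big)\hat v^2+\varphi(\Delta)(\hat v-v)(\hat v+v)\\
&\le(1+3b/S)^2R(b)\,\Gamma .
\end{align*}
By \eqref{R} and dominated convergence, $\Sigma\le\Gamma$ for large $S$.

$\bullet$ Assume now that $v<1/2$, so that $\Delta>S/2$ and $\omega\ge3/4$. For $0\le b\le S/4$, we have $\Delta-b>S/4$. On this range, $b\mapsto\hat w=\varphi(\Delta-b)\hat v^2$ is smooth. Its derivative at $0$ is $\Gamma=O(S^{-1-a})$, and its second derivative is $O(S^{-2-a})$. Hence
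$$
(1+C_0b/S)(\hat w-w)\le\Gamma b+Cb^2S^{-2-a}.
$$
Since $\int_{b\le S}b^2\nu(\dd b)\le CS^{2-\alpha}$, these arrivals contribute at most $(1-r_1)\Gamma+CS^{-\alpha-a}$ to $\Sigma$.

For $S/4<b\le S$, we use $\hat w\le\varphi(\Delta-b)$ and split the integral at $\Delta-\sqrt S$. By \eqref{window}, these arrivals contribute at most
$$
C\nu\big((\Delta-\sqrt S,S]\big)+C\varphi(\sqrt S)\,\bar\nu(S/4)\le CvS^{-\alpha}+CS^{-\alpha-\delta}.
$$
Finally, $\Gamma\ge cvS^{-1-a}$ and $1+a<\alpha$, so $CvS^{-\alpha}\le r_1\Gamma$ for large $S$. Thus $\Sigma\le\Gamma+CS^{-\alpha-\delta}$. This is the required bound, because $\omega\ge3/4$. \qed

\end{document}
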